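# On the Exact Threshold for Bayesian Selection of Gaussian Graphical Models for Spatial and Temporal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the weakest signal at which a posterior distribution can select the graph of a sparse Gaussian graphical model. Suppose there are $p$ nodes, $n$ observations, maximum degree $d=o(n/\log p)$, and all nonzero partial correlations are at least $\kappa$ in absolute value. We construct a Bayesian neighborhood selection procedure whose posterior probability of the true graph tends to one when $n\kappa^2$ exceeds
$$2\big(\sqrt{2\log p}+\sqrt{\log (pd)}\big)^2$$
by a fixed factor greater than one. No condition is placed on the eigenvalues, and the variances are unknown. Below this threshold every procedure fails with probability tending to one in the worst case. We then treat spatial and temporal data. If $m=o(\log p)$ loci share a graph, the threshold is divided by $m$. If the presence or absence of each edge persists for at least three time periods, a Markov random field prior lowers it to $8\log(pd)/m$, which is again exact.

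*Keywords:* Gaussian Graphical Model; Neighborhood Selection; Posterior Consistency; Sharp Threshold; Markov Random Field.

## 1 Introduction

Gene networks and other biological networks are often inferred from few observations on many variables. The Gaussian graphical model (GGM) describes such data by $X\sim\mathcal N(0,\Theta^{-1})$. Nodes $i$ and $j$ are joined when the partial correlation $\rho_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$ is nonzero. We write $d$ for a bound on the degree and $\kappa$ for a lower bound on $|\rho_{ij}|$ over the edges.

Meinshausen and Bühlmann (2006) estimated the graph by regressing each variable on the others. Lin, Wang, Yang and Zhao (2015) gave a Bayesian version and linked graphs across spatial loci and time periods by a Markov random field (MRF) prior. Building on Narisetty and He (2014), they proved for a single graph that the posterior probability of the truth tends to one. Their theorem takes the residual variances as known and $p$ polynomial in $n$. It also requires a sparse Riesz condition, further eigenvalue conditions, and a signal condition with an unspecified large constant.

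Later Bayesian work includes the quasi-posteriors of Atchadé (2019) and Atchadé and Bhattacharyya (2018), whose guarantees also involve eigenvalues. Lee and Cao (2020) proved joint selection consistency for $o(\log p)$ directed acyclic graphs with known ordering and bounded spectra.

The strongest general guarantees known to us are not Bayesian. Ren, Sun, Zhang and Zhou (2015) estimate all entries of a precision matrix with bounded spectrum to accuracy $\max\{d\log p/n,\sqrt{\log p/n}\}$, and show that the first term cannot be removed. Thresholding their estimator thus reaches $\kappa\asymp\sqrt{\log p/n}$ when $d^2\log p\lesssim n$. Misra, Vuffray and Lokhov (2017) and Kelner, Koehler, Meka and Moitra (2019) need no eigenvalue condition, but in general require $n\kappa^2\gtrsim d\log p$. The latter authors obtain the order $\log p$ for attractive models. Wang, Wainwright and Ramchandran (2010) showed that $n\kappa^2\gtrsim\log p$ is necessary. Exact constants are known in the Gaussian sequence model. There, separating $s_1$ signals from $s_0$ nulls requires signal size $\sqrt{2\log s_0}+\sqrt{2\log s_1}$ (Butucea et al., 2018; Gao and Stoev, 2020).

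In this paper we show that the sequence model threshold, with $s_0=p^2$ and $s_1=pd$, is the exact threshold for the GGM. This holds for every conditioning of $\Theta$ and throughout the range $d\log p=o(n)$. We also find the exact thresholds for spatial and temporal data.

The main difficulty is that the set of variables to adjust for must be chosen from the data, and this choice can bias a partial correlation by $d\log p/n$. We control the bias by comparing candidate neighborhoods in pairs. Every set containing the true neighborhood lets us simulate, up to a small error, one and the same Gaussian sequence model. We prove that the pairwise comparisons succeed if that model can be decoded at twice its noise variance. The graph threshold always leaves room for this.

Several ingredients are borrowed. Estimation by pairwise tests and min–max criteria goes back to Le Cam and Birgé (see Birgé, 1983; Baraud, Birgé and Sart, 2017), and Misra et al. test supports against adversarial supports. Adjusting for the predictors of both variables is the double selection of Belloni, Chernozhukov and Hansen (2014). Our negative moment bound is in the spirit of reverse hypercontractivity (Borell, 1982) and of the guessing inequality of Arıkan (1996).

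Section 2 describes the procedure and Section 3 the choice of a model. Section 4 states the results and Section 5 concludes. All proofs are in the Supplementary Materials at the end.

## 2 Statistical Model and Methods

### 2.1 A Bayesian neighborhood selection procedure for a single graph

Let the $n\times p$ matrix $\mathbf X$ have independent $\mathcal N(0,\Theta^{-1})$ rows, and let $P_A$ project onto the span of the columns indexed by $A$. Fix $\varepsilon\in(0,1]$ and a slab location $M>0$, and put
$$\omega=\sqrt{d\log p/n}.$$
Fix a node $i$. Let $y=\mathbf X_i$ and $\Gamma=\{1,\dots,p\}\setminus\{i\}$, and let $\mathcal S$ be the collection of subsets of $\Gamma$ of size at most $d$. We call $\mathbf X_\Gamma$ the design. Ties below are broken by a fixed rule.

The following example explains why we depart from the usual regression posterior. Let $i$ be joined to a set $A$ of $d$ nodes, with $\Theta_{ii}=1$, $\Theta_{iA}=\kappa\mathbf 1'$ and $\Theta_{AA}=(I+\mathbf 1\mathbf 1')/2$. Then $\operatorname{Var}(X_i)=\{1-2d\kappa^2/(d+1)\}^{-1}$. For small $\kappa$, all $d$ neighbors together improve the expected log likelihood by only about $n\kappa^2$. A prior with polynomially small inclusion probability charges order $d\log p$ for them.

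**Scaling.** For $j\in\Gamma$, let $N_j$ minimize $\|(I-P_A)\mathbf X_j\|$ over $A\subseteq\Gamma\setminus\{j\}$ with $|A|\le2d$. Put
$$r_j=(I-P_{N_j})\mathbf X_j,\qquad x_j=\mathbf X_j/\|r_j\|.$$
Let $\hat\sigma$ be the integer power of $1+\omega$ nearest to $\min_{S\in\mathcal S}\|(I-P_S)y\|/\sqrt n$.

**Bayes factors.** For $U\subseteq\Gamma$ with $|U|\le 2d$, let $u_j(U)$ be the least squares coefficient of $x_j$ in the regression of $y/\hat\sigma$ on the columns $x_l$, $l\in U\cup N_j\cup\{j\}$. For an observation $u\sim\mathcal N(\theta,1)$, the Bayes factor of a slab at $\theta=\pm M$ against a spike at zero is
$$\mathrm{BF}(u)=e^{-M^2/2}\cosh(Mu).$$

**Comparing candidates.** For $|U|\le2d$, let $\hat\theta_U$ be the least squares estimate from regressing $y/\hat\sigma$ on $x_U$, and let $K_U=(x_U'x_U)^{-1}$. Both are padded with zeros so that they are indexed by $\Gamma$. Let $\Psi$ be a symmetric matrix with the smallest possible maximal diagonal entry subject to
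$$\Psi\succeq K_U\quad\text{for all }|U|\le 2d.$$
It depends only on the design. It is positive definite, as one sees by averaging the constraints for singletons. Put
$$v=1+\varepsilon/2,\qquad a_1=2\sqrt{(1+\varepsilon/2)\log p},\qquad a_2=2\sqrt{(1+3\varepsilon/4)\log p}.$$
For $S\in\mathcal S$ define the cell and the weight
$$\mathcal C_S=\{z:\ |z_j|\ge a_2\text{ for }j\in S,\ \ |z_j|\le a_1\text{ for }j\notin S\},\qquad w_S(z)=P\{\mathcal N(z,v\Psi)\in\mathcal C_S\},$$
and let $H_S=-\log w_S$. For $S,S'\in\mathcal S$ and $U=S\cup S'$, set
$$F(S,S')=E_\zeta\big[H_S(\hat\theta_U+\zeta)-H_{S'}(\hat\theta_U+\zeta)\big],\qquad \zeta\sim\mathcal N(0,\Psi-K_U).$$
The expectation is over $\zeta$ only. The score $F$ is antisymmetric, and it is large when $S$ fits worse than $S'$.

**The posterior.** The adjusted log Bayes factor is
$$\ell_{ij}=\min_{S\in\mathcal S}\ \max_{S'\in\mathcal S}\ \big\{\log \mathrm{BF}\big(u_j(S\cup S')\big)+\omega F(S,S')\big\}. \tag{1}$$
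For the edge indicators $\gamma=(\gamma_{ij})_{i<j}$ we use independent Bernoulli priors with odds $d/p$. This gives
$$\Pi(\gamma\mid\mathbf X)\propto\prod_{i<j}\big\{(d/p)\,e^{\ell_{ij}}\big\}^{\gamma_{ij}}. \tag{2}$$
Like other posteriors assembled from nodewise regressions, (2) is a pseudo-posterior. Corollary 1 transfers our result to exact posteriors.

### 2.2 Extension to multiple graphs

Suppose that loci $b=1,\dots,m$ each supply $n$ observations, independently, with precision matrices $\Theta_b$. Their common graph $\mathcal G$ joins $i$ and $j$ if $\rho_{b,ij}\ne0$ for some $b$. The values and signs of the entries may differ between loci.

We compute $x$, $\hat\sigma$, $u_j(U)$, $\hat\theta_U$, $K_U$ and $\Psi$ separately at each locus and stack them. Thus $u_j(U)$ and $z_j$ lie in $\mathbb R^m$, the symbol $|\cdot|$ denotes the Euclidean norm, and $K_U$ and $\Psi$ are block diagonal across loci. The slab becomes uniform on the sphere of radius $M$:
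$$\mathrm{BF}(u)=e^{-M^2/2}\int_{S^{m-1}}e^{M\langle a,u\rangle}\,da,$$
where $da$ is the uniform probability measure. Formulas (1) and (2) are unchanged, and $m=1$ gives back Section 2.1.

Now suppose that such data are observed independently in periods $t=1,\dots,T$, with graphs $\mathcal G_t$. We compute $\ell_{t,ij}$ within each period and use the temporal part of the MRF prior of Lin et al. (2015), with no external field:
$$\Pi_{\rm MRF}(\gamma\mid\mathbf X)\propto\prod_{i<j}\exp\Big\{\sum_{t=1}^T\gamma_{t,ij}\ell_{t,ij}-\eta\sum_{t=1}^{T-1}\mathbf 1(\gamma_{t,ij}\neq\gamma_{t+1,ij})\Big\},\qquad \eta=2\log(pd). \tag{3}$$
Sharing one indicator among the loci corresponds to infinite spatial coupling in that prior.

## 3 Model Selection

We report the posterior mode. Under (2) it consists of the pairs with $\ell_{ij}>\log(p/d)$. Under (3) it is found by dynamic programming along each pair's chain. The mode is the true graph whenever the latter has posterior probability above $1/2$. The procedure needs $d$ and $\varepsilon$ as inputs, but not $\kappa$.

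## 4 Theoretical Properties

We let $p\to\infty$. The quantities $n,d,m,T,\kappa$ may depend on $p$, with $1\le d<p$, while $\varepsilon$ is fixed. Let $\mathcal M(d,\kappa)$ be the class of positive definite $(\Theta_1,\dots,\Theta_m)$ whose graph $\mathcal G$ has maximum degree at most $d$ and satisfies
$$\frac1m\sum_{b=1}^m\rho_{b,ij}^2\ge\kappa^2\quad\text{for every edge }(i,j).$$
Let $\mathcal M_L(d,\kappa)$ be the class of sequences of $T$ members of $\mathcal M(d,\kappa)$ in which, for each pair, every maximal run of presence or absence lasts at least $L$ periods. Define
$$\Lambda_0=4\big(\sqrt{\log p}+\sqrt{\log d}\big)^2,\qquad \Lambda_1=2\big(\sqrt{2\log p}+\sqrt{\log(pd)}\big)^2,\qquad \Lambda_2=8\log(pd).$$
The Cauchy–Schwarz inequality and $d<p$ give
$$\Lambda_0\le\Lambda_2\le\Lambda_1\le16\log p. \tag{4}$$
We use the following conditions.

- (A) $d\log p=o(n)$.
- (B) $m=o(\log p)$.
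- (C) $\log T=o(\log p)$.

For a single graph, (B) and (C) hold automatically. The first result concerns one node. Let $\gamma^*$ denote the true edge indicators.

**Theorem 1.** *Assume (A), (B) and $(1+\varepsilon)\Lambda_0\le M^2\le\min\{mn\kappa^2,32\log p\}$. There is a sequence $\delta_p\to0$ such that the following holds for all large $p$, every member of $\mathcal M(d,\kappa)$ and every node $i$. There are random vectors $\xi_{ij}$, each distributed as $\mathcal N(0,I_m)$, such that with probability at least $1-p^{-4}$,*
$$(1-2\gamma^*_{ij})\,\ell_{ij}\le M|\xi_{ij}|-M^2/2+\delta_p\log p\qquad\text{for all }j\ne i.$$

Up to the last term, this is the bound one would have with a direct observation of each coefficient in unit Gaussian noise. It yields our main theorem.

**Theorem 2.** *Assume (A), (B) and $mn\kappa^2\ge(1+\varepsilon)\Lambda_1$. Take $M^2=(1+\varepsilon)\Lambda_1$. For all large $p$,*
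$$\sup_{\mathcal M(d,\kappa)}E\big[1-\Pi(\gamma=\gamma^*\mid\mathbf X)\big]\le p^{-\varepsilon}.$$

**Theorem 3.** *Assume (A)–(C), $T\ge L\ge3$ and $mn\kappa^2\ge(1+\varepsilon)\Lambda_2$. Take $M^2=(1+\varepsilon)\Lambda_2$. Then*
$$\sup_{\mathcal M_L(d,\kappa)}E\big[1-\Pi_{\rm MRF}(\gamma=\gamma^*\mid\mathbf X)\big]\to0.$$

Neither threshold can be lowered.

**Theorem 4.** *Assume (A) and $\varepsilon<1$, and let $\hat\gamma$ be any estimator, possibly randomized.*

*(a) If $mn\kappa^2\le(1-\varepsilon)\Lambda_1$, then $\inf_{\mathcal M(d,\kappa)}P(\hat\gamma=\gamma^*)\to0$.*

*(b) If $mn\kappa^2\le(1-\varepsilon)\Lambda_2$ and $T\ge2L+1$, then $\inf_{\mathcal M_L(d,\kappa)}P(\hat\gamma=\gamma^*)\to0$.*

A draw from a posterior is a randomized estimator, so Theorem 4 applies to every posterior. In the other direction, Wald's (1950) least favorable prior argument gives an exact Bayesian form of Theorem 2.

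**Corollary 1.** *Under the conditions of Theorem 2, let $p$ be large and let $\mathcal K$ be any nonempty compact subset of $\mathcal M(d,\kappa)$. There is a prior on $\mathcal K$ whose posterior under the full Gaussian likelihood satisfies*
$$\sup_{\mathcal K}E\big[1-P(\gamma=\gamma^*\mid \mathbf X)\big]^2\le2p^{-\varepsilon}.$$

Condition (A) is the degree condition in Theorem 2 of Lin et al. (2015). Their eigenvalue conditions, their bound on $p$ and their use of known variances are not needed. When the eigenvalues are bounded, their measure of signal has order $n\kappa^2$, so Theorem 2 replaces their large constant by the best possible one.

For $d=p^\alpha$ the two thresholds are $2(\sqrt2+\sqrt{1+\alpha})^2\log p$ and $8(1+\alpha)\log p$. At $\alpha=0$ the constants are $6+4\sqrt2\approx11.66$ and $8$. As an illustration, take $m=1$, $n=p^{1/2}$ and $d=p^{0.45}$. Up to logarithms, the bound of Misra et al. requires $\kappa\gtrsim p^{-0.025}$, and that of Ren et al. requires $\kappa\gtrsim p^{-0.05}$ together with a bounded spectrum. Theorem 2 reaches $p^{-0.25}$ with the optimal constant. This does not contradict the lower bound of Ren et al., whose parameter class allows arbitrarily weak edges.

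Condition (A) is close to necessary. For $m=1$ and $\kappa\le1/2$, Wang et al. (2010) show that recovery needs $n\gtrsim d\log(p/d)/\log(1+d)$. For $d\le p^{1-c}$, therefore, (A) cannot be relaxed by more than a factor of order $\log(1+d)$.

## 5 Conclusion

We found the exact signal threshold for graph selection in Gaussian graphical models of degree $o(n/\log p)$, with no eigenvalue condition, and a Bayesian neighborhood selection procedure that attains it. Spatial sharing divides the threshold by the number of loci. Temporal persistence lowers it to $8\log(pd)/m$. Longer runs give no further gain in the worst case, because the time of each change must still be located.

The results are asymptotic. Our posterior differs from that of Lin et al., and we do not claim that theirs attains the threshold. Computing (1) involves a search over subsets and Gaussian integrals, and we make no claim of computational efficiency.

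## Supplementary Materials: Proofs

Constants $c,C>0$ depend at most on $\varepsilon$ and may change from line to line. All $o(\cdot)$ terms are uniform over the parameter class, and $p$ is large.

We use the following forms of Gaussian concentration (Boucheron, Lugosi and Massart, 2013). Let $f$ be a $\lambda$-Lipschitz function of a standard normal vector. It deviates from its mean, or from its median, by more than $\lambda x$ in a given direction with probability at most $e^{-x^2/2}$. Also $\operatorname{Var}f\le\lambda^2$ and $Ee^{s(f-Ef)}\le e^{s^2\lambda^2/2}$. In particular, a centered Gaussian vector $Z\in\mathbb R^k$ with covariance at most $a^2I$ satisfies
$$P\{|Z|>a(\sqrt k+x)\}\le e^{-x^2/2}. \tag{5}$$

Fix a node $i$ with true neighborhood $S^*$. At each locus write
$$y=\sigma(x\theta+g),\qquad \sigma^2=1/\Theta_{ii}.$$
Here $g\sim\mathcal N(0,I_n)$ is independent of the design, and $\theta$ is a function of the design, supported in $S^*$. Let $e_j=r_j/\|r_j\|$.

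**Lemma 1.** *Assume (A) and (B). There is an event of probability at least $1-p^{-6}$, depending only on the designs, on which the following hold at every locus and for all $j\in\Gamma$.*

*(a) $\theta_j^2\ge(1-C\omega)n\rho_{ij}^2$.*

*(b) $\Psi_{jj}\le1+C\omega$.*

*(c) If $U\supseteq S^*$ and $|U|\le2d$, then $u_j(U)=(\sigma/\hat\sigma)(\theta_j+\langle e_j^U,g\rangle)$, where $e_j^U$ depends only on the design and $\|e_j^U-e_j\|\le C\omega$.*

*Moreover, with probability at least $1-p^{-6}$, we have $|\hat\sigma/\sigma-1|\le C\omega$ at every locus.*

*Proof of Lemma 1.* The rows of $\mathbf X_\Gamma$ have precision matrix $\Omega=\Theta_{\Gamma\Gamma}-\Theta_{\Gamma i}\Theta_{i\Gamma}/\Theta_{ii}$. Each row of $\Omega$ has at most $2d$ nonzero off-diagonal entries. Hence
$$\mathbf X_j=\mathbf X_{A_j}\alpha_j+\tau_jg_j,\qquad |A_j|\le2d,\qquad \tau_j^{-2}=\Omega_{jj}=\Theta_{jj}(1-\rho_{ij}^2),$$
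where $g_j$ is standard normal and independent of $\mathbf X_{\Gamma\setminus\{j\}}$.

Apply Gaussian concentration with a union bound over at most $mp^{6d+1}$ choices. With probability at least $1-p^{-7}$, we have $\|g_j\|^2=n(1+O(\omega))$ and $\|P_Ag_j\|^2\le Cn\omega^2$ for all $j$ and all $A\subseteq\Gamma\setminus\{j\}$ with $|A|\le6d$. Then, for $Z\subseteq\Gamma\setminus\{j\}$ with $|Z|\le4d$,
$$\|(I-P_Z)\mathbf X_j\|^2\ge\|(I-P_{Z\cup A_j})\mathbf X_j\|^2\ge\tau_j^2(\|g_j\|^2-Cn\omega^2).$$
By the definition of $N_j$ we also have $\|r_j\|^2\le\tau_j^2\|g_j\|^2$. Therefore
$$\|r_j\|^2=n\tau_j^2(1+O(\omega)),\qquad \|(I-P_Z)x_j\|^2\ge1-C\omega^2. \tag{6}$$
The same argument applied to $y$ proves the claim about $\hat\sigma$. Since $\theta_j=-\Theta_{ij}\|r_j\|/\sqrt{\Theta_{ii}}$, (6) gives (a).

For (c), take $Z=(U\cup N_j)\setminus\{j\}$ and $r=(I-P_Z)x_j$. The least squares formula gives the stated identity with $e_j^U=r/\|r\|^2$. Because $Z\supseteq N_j$, we have $\langle r,e_j\rangle=\|r\|^2$. So $\|e_j^U-e_j\|^2=\|r\|^{-2}-1\le C\omega^2$.

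For (b), recall that the least singular value of an $n\times k$ standard Gaussian matrix is below $\sqrt n-\sqrt k-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). So, with probability at least $1-p^{-7}$,
$$\mathbf X_U'\mathbf X_U\succeq(1-C\omega)\,n(\Omega^{-1})_{UU}\quad\text{for all }|U|\le2d.$$
The inverse of $(\Omega^{-1})_{UU}$, padded with zeros, is at most $\Omega$ by the block inversion formula. With $D=\operatorname{diag}(\|r_j\|)$, it follows that $K_U\preceq(1+C\omega)D\Omega D/n$ for every $U$. By (6), the diagonal of this matrix is at most $1+C\omega$. The minimality of $\Psi$ gives (b). ∎

The next lemma is the Gaussian case of the Harnack inequality of Wang (1997).

**Lemma 2.** *Let $\mathcal C$ have positive Lebesgue measure and let $Q$ be positive definite. The function $z\mapsto[-2\log P\{\mathcal N(z,Q)\in\mathcal C\}]^{1/2}$ is $1$-Lipschitz for the norm $\|Q^{-1/2}z\|$.*

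*Proof of Lemma 2.* Let $A$ be its value at $z$, and let $z'$ be at distance $u$ from $z$, with $0<u<A$. Hölder's inequality with exponent $k=A/u$, applied to the likelihood ratio, gives
$$P\{\mathcal N(z',Q)\in\mathcal C\}\le e^{-(1-1/k)A^2/2}\,e^{(k-1)u^2/2}=e^{-(A-u)^2/2}.$$
So the value at $z'$ is at least $A-u$. This is trivial if $u\ge A$, and the roles of $z$ and $z'$ can be exchanged. ∎

*Proof of Theorem 1.* Condition on designs in the event of Lemma 1. Put $\xi_{ij}=(\langle e_{b,j},g_b\rangle)_{b\le m}$, which is $\mathcal N(0,I_m)$ for every design.

**Fixing the scale.** Outside an event of probability $p^{-6}$, the vector $(\hat\sigma_b)_b$ lies in a deterministic set of at most $C^m=p^{o(1)}$ grid points $(s_b)_b$ with $c_b:=\sigma_b/s_b=1+O(\omega)$. It suffices to replace $\hat\sigma_b$ by one such $s_b$ and prove the claim with failure probability $Cp^{-7}$.

Put $\vartheta_{b,j}=c_b\theta_{b,j}$. Then $\vartheta_j=0$ for $j\notin S^*$. By Lemma 1(a),
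$$|\vartheta_j|\ge(1-C\omega)M\quad\text{for }j\in S^*. \tag{7}$$

**A common law.** For $S\in\mathcal S$, let $U=S\cup S^*$ and $z^S=\hat\theta_U+\zeta$, as in the definition of $F(S^*,S)$. Since $U\supseteq S^*$, we have $z^S\sim\mathcal N(\vartheta,\Psi^S)$, where the $b$th block of $\Psi^S$ is $\Psi_b+(c_b^2-1)K_{b,U}$.

Let $c_+=\max\{1,c_1^2,\dots,c_m^2\}$. Because $0\preceq K_U\preceq\Psi$,
$$0\preceq c_+\Psi-\Psi^S\preceq C\omega\Psi.$$
Take an independent $\zeta'\sim\mathcal N(0,c_+\Psi-\Psi^S)$. Then $\tilde z=z^S+\zeta'$ has the law $\mathcal N(\vartheta,c_+\Psi)$, which does not depend on $S$. By (5) and Lemma 1(b), the event
$$\max_j|\zeta'_j|\le\Delta:=C\sqrt{\omega\log p}$$
has probability at least $1/2$.

Define $\mathcal C_S^+$ like $\mathcal C_S$, but with thresholds $a_1+\Delta$ and $a_2-\Delta$. Define $\mathcal C^-$ like $\mathcal C_{S^*}$, but with thresholds $a_1-\Delta$ and $a_2+\Delta$. Let $w_S^+$ and $w^-$ be the corresponding weights. Since $\Delta=o(\sqrt{\log p})$, the sets $\mathcal C_S^+$ are disjoint, and so $\sum_Sw_S^+\le1$ everywhere.

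On the event above, $w_S(z^S)\le w_S^+(\tilde z)$ and $w_{S^*}(z^S)\ge w^-(\tilde z)$. That event is independent of $z^S$. Hence, for every $q\ge0$,
$$\sum_{S\in\mathcal S}E\big[w_S(z^S)\,w_{S^*}(z^S)^{-q}\big]\le2\,E\big[w^-(\tilde z)^{-q}\big]. \tag{8}$$

**A negative moment.** The mean of $w^-(\tilde z)$ is the probability that $\vartheta+Z\in\mathcal C^-$, where $Z\sim\mathcal N(0,(c_++v)\Psi)$. Each $Z_j$ has covariance at most $(2+\varepsilon/2+C\omega)I_m$. Apply (5) with $x^2=2\log(8p)$ for $j\notin S^*$ and $x^2=2\log(8d)$ for $j\in S^*$. By (B), with probability at least $3/4$,
$$|Z_j|\le\begin{cases}2\sqrt{(1+\varepsilon/4)\log p}+o(\sqrt{\log p}),&j\notin S^*,\\[2pt] 2\sqrt{(1+\varepsilon/4)\log d}+o(\sqrt{\log p}),&j\in S^*.\end{cases}$$
The first bound is below $a_1-\Delta$. By (7) and $M^2\ge(1+\varepsilon)\Lambda_0$, the second gives
$$|\vartheta_j+Z_j|\ge2\sqrt{(1+\varepsilon)\log p}-o(\sqrt{\log p})>a_2+\Delta\qquad(j\in S^*).$$
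Thus $Ew^-(\tilde z)\ge3/4$, and so $w^-(\tilde z)\ge1/2$ with probability at least $1/2$.

Put $\lambda=\sqrt{c_+/v}$ and $q=1+\varepsilon/4$, so that $q\lambda^2\le1-c$. By Lemma 2, $D=\{-2\log w^-(\tilde z)\}^{1/2}$ is a $\lambda$-Lipschitz function of a standard normal vector. Its median is at most $\sqrt{2\log2}$. Integrating its tail bound gives
$$E\big[w^-(\tilde z)^{-q}\big]=Ee^{qD^2/2}\le C. \tag{9}$$

**Poor candidates lose.** Define
$$\bar H_S=E_\zeta H_S(z^S),\qquad \bar H^*_S=E_\zeta H_{S^*}(z^S),\qquad h_S=E\bar H_S.$$
Then $F(S^*,S)=\bar H^*_S-\bar H_S$. Jensen's inequality and (8), with exponent zero, give
$$\sum_Se^{-h_S}\le2. \tag{10}$$
Jensen's inequality, (8) and (9) give $\sum_SE\exp(q\bar H_S^*-\bar H_S)\le C$. By Markov's inequality, with probability at least $1-Cp^{-7}$,
$$q\bar H_S^*-\bar H_S\le7\log p\quad\text{for all }S. \tag{11}$$

Next let $D_S=\{2H_S(z^S)\}^{1/2}$. Since $\Psi^S\preceq c_+\Psi$, Lemma 2 shows that $D_S$ is $\lambda$-Lipschitz in the standard normal vector that generates $(g,\zeta)$. Its variance is therefore at most one, so $ED_S\ge\sqrt{2h_S}-1$. Also, $E_\zeta D_S$ is $\lambda$-Lipschitz in $g$. By (10) and a union bound, with probability at least $1-2p^{-7}$,
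$$E_\zeta D_S\ge\sqrt{2h_S}-1-\lambda\sqrt{2h_S+14\log p}\quad\text{for all }S.$$
As $\lambda\le1-c$, this implies $\bar H_S\ge(E_\zeta D_S)^2/2\ge ch_S-C\log p$. Combining it with (11), we obtain for all $S$
$$F(S^*,S)=\frac{q\bar H_S^*-\bar H_S}{q}-\Big(1-\frac1q\Big)\bar H_S\le C\log p-c_0h_S, \tag{12}$$
where $c_0>0$ depends only on $\varepsilon$.

**The effect of the adjustment set.** By Lemma 1(c), the vector $u_j(S\cup S^*)-\vartheta_j-\xi_{ij}$ has independent centered Gaussian coordinates $\langle c_be^U_{b,j}-e_{b,j},g_b\rangle$. Each has variance at most $C\omega^2$. By (5), (10) and (B), with probability at least $1-2p^{-7}$, its norm is at most $C\omega\sqrt{h_S+\log p}$ for all $S$ and $j$.

The function $\log\mathrm{BF}$ is $M$-Lipschitz, and $M^2\le32\log p$. Writing $\ell_j^*=\log\mathrm{BF}(\vartheta_j+\xi_{ij})$, we get
$$\big|\log\mathrm{BF}(u_j(S\cup S^*))-\ell_j^*\big|\le C\omega\sqrt{(h_S+\log p)\log p}\le\omega(c_0h_S+C\log p). \tag{13}$$

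**The min–max.** Taking $S=S^*$ in (1) and using (12) and (13) gives $\ell_{ij}\le\ell_j^*+C\omega\log p$. Taking $S'=S^*$ and using $F(S,S^*)=-F(S^*,S)$ gives $\ell_{ij}\ge\ell_j^*-C\omega\log p$.

It remains to bound $\ell_j^*$. For $0<x\le1$, the sphere $S^{m-1}$ is covered by $(3/x)^m$ caps of radius $x$. Each such cap therefore has measure at least $(x/3)^m$, and
$$(1-x)M|u|-m\log(3/x)\le\log\mathrm{BF}(u)+M^2/2\le M|u|.$$
For $j\notin S^*$, the upper bound gives $\ell^*_j\le M|\xi_{ij}|-M^2/2$. For $j\in S^*$, take $x=m/\log p$. The lower bound, (7) and (B) give $\ell_j^*\ge M^2/2-M|\xi_{ij}|-o(\log p)$. ∎

*Proof of Theorem 2.* By (4), Theorem 1 applies. Its conclusion holds at all nodes with probability at least $1-p^{-3}$. For a pair $e=(i,j)$, put $R_e=\exp(M|\xi_{ij}|-M^2/2+\delta_p\log p)$. Since $E|\xi_{ij}|\le\sqrt m$, for $0\le s\le1$ we have
$$ER_e^s\le\exp\{-s(1-s)M^2/2+o(\log p)\}. \tag{14}$$
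On the event of Theorem 1, the posterior odds of the wrong state are at most $(d/p)R_e$ for a non-edge and $(p/d)R_e$ for an edge. A probability is at most any power $s\in[0,1]$ of its odds.

Put $a=2\sqrt{\log p}$, $b=\sqrt{2\log(pd)}$ and $s=a/(a+b)$. Then
$$\Lambda_1=(a+b)^2,\qquad \log(p/d)=(a^2-b^2)/2,\qquad s(1-s)M^2=(1+\varepsilon)ab.$$
Use the power $s$ for the at most $e^{a^2/2}$ non-edges. Their total expected contribution is at most
$$\exp\Big\{\frac{a^2}2-\frac{a(a-b)}2-\frac{(1+\varepsilon)ab}2+o(\log p)\Big\}=e^{-\varepsilon ab/2+o(\log p)}.$$
Use the power $1-s$ for the at most $e^{b^2/2}$ edges. Their contribution is at most
$$\exp\Big\{\frac{b^2}2+\frac{b(a-b)}2-\frac{(1+\varepsilon)ab}2+o(\log p)\Big\}=e^{-\varepsilon ab/2+o(\log p)}.$$
Since $ab/2\ge\sqrt2\log p$, the expected posterior error is at most $p^{-3}+2p^{-\sqrt2\varepsilon+o(1)}\le p^{-\varepsilon}$. ∎

*Proof of Theorem 3.* By (4) and (C), the conclusion of Theorem 1 holds at all nodes and periods with probability at least $1-p^{-2}$. For each pair $e$, the variables $R_{t,e}$ are independent over $t$. We use a Peierls argument.

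Consider an interval $I$ of periods on which $\gamma^*_{t,e}$ is constant. Let $\Delta_{e,I}$ be the increase in the number of switches when the states in $I$ are flipped. Each end of $I$ contributes $-1$ if it is at a true switch, $0$ if it is at an end of the time axis, and $+1$ otherwise. Put
$$W_{e,I}=e^{-\eta\Delta_{e,I}}\prod_{t\in I}R_{t,e}.$$

The errors of any configuration split uniquely into maximal intervals of this kind. Two of these intervals can touch only at a true switch. That switch survives when both are flipped, although each interval counts it as removed. The total increase in switches is therefore at least the sum of the $\Delta_{e,I}$. It follows that $1/\Pi_{\rm MRF}(\gamma^*\mid\mathbf X)\le\prod_{e,I}(1+W_{e,I})$, and hence
$$1-\Pi_{\rm MRF}(\gamma^*\mid\mathbf X)\le\sum_{e,I}\min(1,W_{e,I}).$$
Write $Q=\log(pd)$. By (14), for $0\le s\le 1$,
$$E\min(1,W_{e,I})\le\exp\big[-Q\{2s\Delta_{e,I}+|I|\,(4s(1-s)(1+\varepsilon)-o(1))\}\big].$$

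**Pairs that are never edges.** There are at most $p^2T^2\le e^{(2+o(1))Q}$ terms. If $I$ is not the whole time axis, then $\Delta_{e,I}\ge1$, and $s=3/4$ gives the bound $e^{-9Q/4}$. Otherwise $\Delta_{e,I}=0$ and $|I|\ge3$, and $s=1/2$ gives $e^{-3Q}$.

**Pairs that are sometimes edges.** There are at most $pdT^3=e^{(1+o(1))Q}$ terms. If $\Delta_{e,I}\ge0$, then $s=1/2$ gives $e^{-(1+\varepsilon-o(1))Q}$. If $\Delta_{e,I}<0$, then $I$ is an entire run, so $|I|\ge3$ and $\Delta_{e,I}\ge-2$. Now $s=1/3$ gives $e^{-4Q/3}$.

Both sums tend to zero. ∎

For the lower bounds, let $p_1=\lfloor p/2\rfloor$ and fix a sign for every edge of the complete bipartite graph $K_{p_1,p_1}$. For an edge set $\mathcal E$, let $A_{\mathcal E}$ be its signed $p_1\times p_1$ adjacency matrix, and put
$$\Theta_{\mathcal E}=\begin{pmatrix}I&\kappa A_{\mathcal E}\\ \kappa A_{\mathcal E}'&I\end{pmatrix}.$$
If $p$ is odd, we add one independent variable.

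**Lemma 3.** *Let $\log p=o(N)$, and let $\mathcal F$ be a family of nonempty edge sets with $\kappa\max_{\mathcal F}\|A_{\mathcal E}\|\to0$. Suppose that all but a fraction $o(1)$ of the sets $\mathcal E\in\mathcal F$ have at least $s_1$ edges, and have at least $s_0$ non-edges $f$ such that $\mathcal E-e+f\in\mathcal F$ for every $e\in\mathcal E$. Suppose also that $\log s_0\ge c\log p$ and*
$$\sqrt N\kappa\le(1-c)\big(\sqrt{2\log s_0}+\sqrt{2\log s_1}\big).$$
*If $\mathcal E$ is uniform on $\mathcal F$, then every estimator based on $N$ observations from $\mathcal N(0,\Theta_{\mathcal E}^{-1})$ recovers $\mathcal E$ with probability $o(1)$.*

*Proof of Lemma 3.* Maximum likelihood is optimal under the uniform prior. It therefore suffices to show that, for each $\mathcal E$ with the stated property, some swap increases the likelihood with probability $1-o(1)$, uniformly in $\mathcal E$.

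Let $\Sigma=\Theta_{\mathcal E}^{-1}$, so that $\|\Sigma-I\|=o(1)$. Denote the data columns on the two sides by $X_k$ and $Y_l$. For $e=(k,l)$, put $W_e=(X_k'Y_l-EX_k'Y_l)/\sqrt N$.

Given $Y$, we have $X_k=\mu_k+g_k$, where $\mu_k=-\kappa\sum_l(A_{\mathcal E})_{kl}Y_l$ and the $g_k$ are independent standard normal vectors. The entries of $\mu_k$ have variance $o(1)$. Bernstein's inequality gives, uniformly over indices,
$$W_{(k,l)}=g_k'Y_l/\sqrt N+o_P(\sqrt{\log p}),\qquad Y_l'Y_{l'}/N=\mathbf 1(l=l')+o_P(1).$$
Conditionally on $Y$, the leading terms are thus Gaussian, with variances $1+o(1)$ and correlations $o(1)$. Apply the Sudakov–Fernique inequality and Gaussian concentration. The maximum of any $s$ prescribed variables $W_e$, with prescribed signs, is then at least $\sqrt{2\log s}-o_P(\sqrt{\log p})$.

Let $\Delta=\Theta_{\mathcal E-e+f}-\Theta_{\mathcal E}$, which has squared Frobenius norm $4\kappa^2$. Let $\epsilon_e$ and $\epsilon_f$ be the signs of the two edges. The swap changes the log likelihood by
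$$\frac N2\{\log\det(I+\Sigma\Delta)-\operatorname{tr}(\Sigma\Delta)\}+\sqrt N\kappa(\epsilon_eW_e-\epsilon_fW_f).$$
The first term is $-(1+o(1))N\kappa^2$. Maximizing over $e$ and $f$, the change is at least
$$\sqrt N\kappa\,\big\{\sqrt{2\log s_0}+\sqrt{2\log s_1}-o_P(\sqrt{\log p})-(1+o(1))\sqrt N\kappa\big\}.$$
This is positive with probability $1-o(1)$. ∎

*Proof of Theorem 4.* Increasing $\kappa$ shrinks the class, so we may assume equality in the signal condition. Then (A) gives $d\kappa^2\to0$. We give all loci the same precision matrix, so that $N=mn$.

For (a) we use $\Theta_{\mathcal E}$ directly. For (b) we fix an edge set $\mathcal E_0$. The graph is $\mathcal E_0$ in periods $1,\dots,L$, a subset $\mathcal E\subseteq\mathcal E_0$ in period $L+1$, and empty afterwards. All runs have length at least $L$, and only period $L+1$ carries information on $\mathcal E$.

**Small degrees.** Let $d\le\log^2p$, so that $\log(pd)\sim\log p$. For (a), let $\mathcal F$ consist of all matchings with $\lfloor p_1/2\rfloor$ edges. Any pair of unmatched vertices on opposite sides is an admissible $f$. For (b), let $\mathcal E_0$ be a perfect matching, and let $\mathcal F$ consist of its subsets of size $\lfloor p_1/2\rfloor$. In both cases $\|A_{\mathcal E}\|=1$.

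**Large degrees.** Let $d>\log^2p$ and $d_0=\lfloor d/\log p\rfloor$. For (a), let $\mathcal F_0$ consist of all sets of $p_1d_0$ edges. By the Chernoff bound for hypergeometric variables, all but a fraction $p(e/8)^{8d_0}=o(1)$ of them have maximum degree at most $8d_0$. For (b), let $\mathcal E_0$ be $d_0$-regular, and let $\mathcal F_0$ consist of its subsets of size $\lfloor p_1d_0/2\rfloor$.

With independent random signs, an edge set of maximum degree $D$ satisfies $P(\|A_{\mathcal E}\|\ge x)\le2p_1e^{-x^2/(2D)}$ (Tropp, 2012, Theorem 1.5). For $D\le8d_0$ and $x=6\sqrt d$ this bound is $o(1)$. We can therefore fix the signs so that $\|A_{\mathcal E}\|\le6\sqrt d$ for all but a fraction $o(1)$ of $\mathcal F_0$, and in case (b) for $\mathcal E_0$ as well.

Let $\mathcal F$ consist of the members of $\mathcal F_0$ with maximum degree at most $d$ and norm at most $8\sqrt d$. A swap raises the maximum degree by at most one and the norm by at most two. So, for all but a fraction $o(1)$ of $\mathcal F$, every swap within $\mathcal F_0$ stays in $\mathcal F$.

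In all cases $\log s_1=\log(pd)-o(\log p)$. In (a), $\log s_0=2\log p-O(1)$, and in (b), $\log s_0=\log(pd)-o(\log p)$. Thus $\sqrt{2\log s_0}+\sqrt{2\log s_1}$ is asymptotic to $\sqrt{\Lambda_1}$ in (a) and to $\sqrt{\Lambda_2}$ in (b). Lemma 3 completes the proof. ∎

*Proof of Corollary 1.* For a data-dependent distribution $\phi$ on graphs, define
$$R(\Theta,\phi)=E_\Theta\sum_\gamma\{\phi(\gamma)-\mathbf 1(\gamma=\gamma^*)\}^2.$$
The true graph is locally constant on $\mathcal M(d,\kappa)$, so $R(\cdot,\phi)$ is continuous. The Bayes risk $V(\pi)=\inf_\phi\int R\,d\pi$ is attained by the posterior $\phi_\pi$. It is upper semicontinuous in $\pi$, so it has a maximizer $\pi$ among the priors on $\mathcal K$. Theorem 2 gives $V(\pi)\le\sup R(\cdot,\Pi)\le2p^{-\varepsilon}$.

Fix $\Theta\in\mathcal K$, and let $\pi_t$ be the mixture of $\pi$ and a point mass at $\Theta$ with weights $1-t$ and $t$. Then
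$$V(\pi)\ge V(\pi_t)\ge(1-t)V(\pi)+tR(\Theta,\phi_{\pi_t}),$$
so $R(\Theta,\phi_{\pi_t})\le V(\pi)$. The Gaussian densities are positive, so $\phi_{\pi_t}\to\phi_\pi$ pointwise as $t\to0$. Bounded convergence gives $E_\Theta\{1-\phi_\pi(\gamma^*)\}^2\le R(\Theta,\phi_\pi)\le2p^{-\varepsilon}$. ∎
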